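# Voronoi graph splines on closed manifolds: stability and convergence without regularity of the vertex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational splines on graphs embedded in a smooth closed Riemannian manifold of dimension $d$, with edge weights and vertex masses taken from the Voronoi diagram. The only assumption on the vertex set is that its fill distance $h$ is below a constant of the manifold. We prove a pointwise comparison of the graph and manifold heat kernels that is of second order in $h/\sqrt t$, up to one logarithm, for $h^2\le t\le 1$. We then consider splines of integer order $m>d/2$ with quasi-uniform data sites of fill distance $H$. Their Lebesgue constants are bounded independently of $H$ and of the number and position of the other vertices. For bounded data they differ from the polyharmonic splines of the manifold by $O((h/H)^2)$ up to logarithms, or by $O(h/H)$ when $2m=d+1$. The same analysis gives a maximum norm error $O(h^2\log(1/h))$ for the Voronoi finite volume method with $C^4$ solutions, in every dimension.

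***MSC:*** 05C90, 41A05, 41A15, 58J35, 65N08

## 1 Introduction

When a function is expensive to evaluate, one can join the data sites and many unlabeled points into a graph and fill in the missing values by minimizing a discrete energy. Variational graph splines [18, 19] do this with a power of the graph Laplacian. Fuselier, Ward and Zhao [11] recently studied such splines in metric spaces, adding one evaluation point at a time. They justified inverse-distance weights along geodesics and bounded the Lebesgue constant of the one-point random walk spline by 3. They also anticipated a bound for the standard Laplacian spline with well-distributed data sites, and observed a cubic limit for a multi-point spline on the line. Their findings raise a general question. *Can the graph be weighted so that, wherever the unlabeled points are placed, the spline is stable and approaches a spline of the surrounding space?*

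We show that on a smooth closed $d$-dimensional manifold the Voronoi weights achieve this. In dimension one they are the inverse distances of [11]. The vertex set is any finite set with small fill distance $h$, so it may have clusters at all scales, thin cells and unbounded degrees. For integer $m>d/2$ and quasi-uniform data sites with fill distance $H$, the spline of order $m$ has exponentially decaying Lagrange functions and a bounded Lebesgue constant (Theorem 5.2). It converges uniformly to the polyharmonic spline at the rate $(h/H)^{\min(2,\,2m-d)}$, up to logarithms (Theorem 5.3). Both results rest on a pointwise estimate for the heat kernel (Theorem 4.3).

Hangelbroek, Narcowich and Ward [13, 14] bounded Lebesgue constants for kernel interpolation on manifolds. Decay of Lagrange functions on graphs was proved in [19] under geometric hypotheses on the graph. Continuum limits of higher-order graph splines were studied in [9, 20] by $\Gamma$-convergence, for random geometric graphs. For arbitrary vertex sets, Burago, Ivanov and Kurylev [3] used edges of length $r\gg h$ and obtained eigenvalue errors $O(h/r+r)$.

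In Euclidean space the Voronoi weights are classical [5], as are first-order error estimates for the associated finite volume method [10]. Second-order $L^2$ estimates are known in the plane [17] and under mesh symmetries [12]. Bou-Rabee and Gwynne [1] proved uniform convergence of discrete harmonic functions, with mild conditions on small cells when $d\ge3$. We know of no earlier second-order estimate for arbitrary Voronoi meshes in dimension three or higher, even on a flat torus. The difficulty is that the pointwise truncation error need not tend to zero. Our main observation is that it is nevertheless $O(h^2)$ against smooth test functions, because of an identity on the Voronoi faces (Lemma A.1). A doubling argument in time turns this weak estimate into a pointwise one.

Section 2 fixes notation, and Section 3 defines the graph and the spline. Section 4 treats the graph Laplacian, and Section 5 treats the interpolants. The face identity is derived in the appendix.

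## 2 Preliminaries

### 2.1 Graph Prerequisites

Let $V$ be a finite set with symmetric edge weights $w(x,x')\ge0$ and vertex masses $\mu_x>0$. We write $\langle f,g\rangle=\sum_x\mu_xf(x)g(x)$, and $\|\cdot\|_p$ for the corresponding $\ell_p$ norms. The Laplacian and its energy are
$$Lf(x)=\frac1{\mu_x}\sum_{x'}w(x,x')\big(f(x)-f(x')\big),\qquad E(f)=\langle Lf,f\rangle .$$
Unit masses give the standard Laplacian, and masses equal to the degrees give the random walk Laplacian.

Let $Q_t=e^{-tL}$ and write $Q_tf(x)=\langle q_t^x,f\rangle$, where $q_t^x=q_t(x,\cdot)$. The kernel $q_t$ is symmetric and nonnegative, and $\|q_t^x\|_1=1$.

### 2.2 Manifold Setting

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge 1$. Its distance is $\rho$, its volume is $\mu$, and $\sigma$ is $(d-1)$-dimensional Hausdorff measure. We scale the metric so that $\operatorname{diam}M=1$, which does not change any spline.

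Constants $C,c>0$ depend only on $M$ and on the parameters $A,\alpha,m,\gamma$ when these are present. They never depend otherwise on the vertices or the data sites. Functions on $M$ are restricted to $V$ whenever a graph operator or graph norm is applied to them.

Let $\Delta=-\operatorname{div}\nabla$ and $P_t=e^{-t\Delta}$, with kernel $p_t$ and $p_t^x=p_t(x,\cdot)$. Put
$$\Theta_t^A(x,y)=t^{-d/2}e^{-A\rho(x,y)/\sqrt t}.$$
The Gaussian bounds for the heat kernel [4] imply, for each $A>0$ and each fixed $j\ge0$,
$$|\nabla^jp_t^x(y)|\le Ct^{-j/2}\Theta_t^A(x,y),\qquad 0<t\le2. \tag{2.1}$$
Write $\mathrm{TV}$ for total variation. For the same $t$, (2.1) and duality give
$$\|\nabla^jP_tu\|_{L^\infty}\le Ct^{-j/2}\|u\|_{L^\infty},\qquad \|P_tu-u\|_{L^1}\le C\sqrt t\,\mathrm{TV}(u). \tag{2.2}$$
We also use the Sobolev and Poincaré inequalities
$$\|u\|_{L^{d/(d-1)}}\le C\big(\mathrm{TV}(u)+\|u\|_{L^1}\big),\qquad \|u-\operatorname{median}u\|_{L^1}\le C\,\mathrm{TV}(u). \tag{2.3}$$

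## 3 Construction of the Interpolant

Throughout, $V\subset M$ is a finite set with fill distance $h=\max_y\rho(y,V)\le h_0$. Here $h_0>0$ is a small constant depending only on $M$. The Voronoi cell of $x\in V$ is $\Omega_x=\{y:\rho(y,x)=\rho(y,V)\}$, and the faces are $F_{xx'}=\Omega_x\cap\Omega_{x'}$ for $x\ne x'$.

Near $\Omega_x$, the vector field
$$v_x(y)=\exp_y^{-1}x=-\nabla_y\tfrac12\rho(y,x)^2$$
is smooth. On $\Omega_x$ it satisfies $|v_x|\le h$ and $\nabla v_x=-I+O(h^2)$. On $F_{xx'}$ define
$$\ell=|v_{x'}-v_x|,\qquad n=\frac{v_{x'}-v_x}{\ell},\qquad b=\frac{v_x+v_{x'}}2 .$$
For small $h_0$, $\ell$ is within a factor 2 of $\rho(x,x')$. Also $\rho(x,x')\le2h$.

The function $\frac12\rho(\cdot,x)^2-\frac12\rho(\cdot,x')^2$ has gradient $\ell n\neq0$ on $F_{xx'}$. Thus each face lies in a smooth hypersurface, and $n$ points out of $\Omega_x$. At a point of three cells, the three vectors $v_x$ are distinct and have equal length, so they are not collinear. Such points therefore lie in finitely many submanifolds of codimension two. Hence each cell has finite perimeter and is smooth near $\sigma$-almost every boundary point, and the divergence theorem applies to it.

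**Definition 3.1.** The *Voronoi graph* on $V$ has masses and weights
$$\mu_x=\mu(\Omega_x),\qquad w(x,x')=\int_{F_{xx'}}\frac{d\sigma}{\ell}.$$

**Remark 3.2.** On a flat manifold $w(x,x')=\sigma(F_{xx'})/\rho(x,x')$. In general, these weights are the ones that occur in the Hessian of the Kantorovich functional of semi-discrete optimal transport [15].

Since $|v_x|=|v_{x'}|$ on a face, we have $-v_x\cdot n=\ell/2$. This gives the estimate that takes the place of shape regularity:
$$\int_{\partial\Omega_x}\ell\,d\sigma=-2\int_{\Omega_x}\operatorname{div}v_x\,d\mu\le C\mu_x. \tag{3.1}$$

For $f:V\to\mathbb R$, let $\bar f$ equal $f(x)$ on $\Omega_x$, and let
$$Df(x)=\frac1{\mu_x}\sum_{x'}\sigma(F_{xx'})\,|f(x')-f(x)|.$$
By (3.1) and the Cauchy–Schwarz inequality,
$$\|Df\|_2^2\le CE(f),\qquad \mathrm{TV}(\bar f)=\tfrac12\|Df\|_1. \tag{3.2}$$
In particular the graph is connected. If $|f(x')-f(x)|\le\Lambda\rho(x,x')$ for all neighbors $x'$ of $x$, then (3.1) also gives
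$$Df(x)\le C\Lambda,\qquad \sum_{x'}w(x,x')\big(f(x')-f(x)\big)^2\le C\Lambda^2\mu_x. \tag{3.3}$$
We will use without further mention that $\|e^{-c\rho(y,\cdot)/r}\|_1\le Cr^d$ for $r\ge h$. This follows by comparing the sum with an integral.

**Definition 3.3.** Let $m>d/2$ be an integer, let $K\subset V$ be nonempty, and let $f:K\to\mathbb R$. The *graph spline* $s_Vf$ minimizes $\langle L^mu,u\rangle$ among $u:V\to\mathbb R$ with $u|_K=f$. The *polyharmonic spline* $s_Mf$ minimizes $\|\Delta^{m/2}u\|_{L^2}^2$ among $u\in W^{m,2}(M)$ with $u|_K=f$.

Both minimizers are unique, since the energies vanish only on constants.

## 4 Properties of the Graph Laplacian

### 4.1 Consistency

For $u\in C^4(M)$, the truncation error is the function $\tau u=Lu-\Delta u$ on $V$. For $h\le r\le1$, we measure smoothness at scale $r$ by
$$[u]_r(x)=\max_{0\le j\le4}\ \max_{\rho(x,y)\le2h}r^j|\nabla^ju(y)|.$$

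**Proposition 4.1.** *Let $u,\phi\in C^4(M)$, $f:V\to\mathbb R$ and $h\le s\le r\le1$. Then*
$$\Big|\langle u,1\rangle-\int_Mu\,d\mu\Big|\le Ch^2r^{-2}\,\|[u]_r\|_1, \tag{4.1}$$
$$|Lu|+|\tau u|\le Cr^{-2}[u]_r, \tag{4.2}$$
$$|\langle\tau u,f\rangle|\le Chr^{-2}\,\big\langle[u]_r,\ Df+r^{-1}|f|\big\rangle, \tag{4.3}$$
$$|\langle\tau u,\phi\rangle|\le Ch^2r^{-2}s^{-2}\,\big\langle[u]_r,[\phi]_s\big\rangle. \tag{4.4}$$

*Proof.* Let $v=v_x$ on $\Omega_x$. For $y\in\Omega_x$, put $U_y=u\circ\exp_y$ on the ball of radius $h$ in $T_yM$. Its derivatives of order $j\le4$ are bounded by $Cr^{-j}[u]_r(x)$. Its gradient and Hessian at $0$ are $\nabla u(y)$ and $\nabla^2u(y)$. Therefore
$$\bar u=u+\nabla u\cdot v+O\big(h^2r^{-2}[u]_r(x)\big)\quad\text{on }\Omega_x,$$
and (4.1) follows from (A.1) in the appendix.

On $F_{xx'}$ we have
$$\frac{u(x')-u(x)}{\ell}=\int_0^1\nabla U_y(v_x+\theta\ell n)\cdot n\,d\theta. \tag{4.5}$$
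First expand about $v_x$. Then (4.5) equals $\xi\cdot n+O(\ell r^{-2}[u]_r(x))$, where
$$\xi(y)=\nabla U_y(v_x(y))=\big(d\exp_y|_{v_x(y)}\big)^*\nabla u(x).$$
The field $\xi$ is smooth near $\Omega_x$, does not depend on $x'$, and satisfies $|\operatorname{div}\xi|\le C|\nabla u(x)|$. The integral of (4.5) over $\partial\Omega_x$ is $-\mu_xLu(x)$. So the divergence theorem and (3.1) prove (4.2).

Next expand about $0$. Then (4.5) equals $\nabla u\cdot n+\nabla^2u(b,n)+O(h^2r^{-3}[u]_r(x))$. Multiply by $f(x')-f(x)$, integrate, and sum over unordered pairs. The left side becomes $\langle Lu,f\rangle$. By the divergence theorem, the first term on the right becomes $\int\bar f\,\Delta u\,d\mu$. Hence
$$\begin{aligned}\langle\tau u,f\rangle={}&\int_M(\Delta u-\overline{\Delta u})\bar f\,d\mu+\sum_{\{x,x'\}}\int_{F_{xx'}}\nabla^2u(b,n)\big(f(x')-f(x)\big)\,d\sigma\\&+O\big(h^2r^{-3}\langle[u]_r,Df\rangle\big).\end{aligned} \tag{4.6}$$
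Since $|b|\le h$ and $|\Delta u-\overline{\Delta u}|\le Chr^{-3}[u]_r(x)$ on $\Omega_x$, this proves (4.3).

Finally take $f=\phi$, and call a term *admissible* if it is bounded by the right side of (4.4). The remainder in (4.6) is admissible by (3.3). On $\Omega_x$,
$$\Delta u-\overline{\Delta u}=-\nabla\Delta u\cdot v+O\big(h^2r^{-4}[u]_r(x)\big),\qquad\bar\phi=\phi+O\big(hs^{-1}[\phi]_s(x)\big).$$
Up to admissible terms, the first integral in (4.6) is thus $-\int\phi\,\nabla\Delta u\cdot v\,d\mu$. This is admissible by (A.1).

In the face integrals, substitute
$$\phi(x')-\phi(x)=\ell\,\nabla\phi\cdot n+O\big(\ell hs^{-2}[\phi]_s(x)\big).$$
The error is admissible by (3.1). What remains is $\sum\int\ell\,T(n,n,b)\,d\sigma$, where $T(a_1,a_2,a_3)=\nabla^2u(a_3,a_1)\,(\nabla\phi\cdot a_2)$. On $\Omega_x$ we have $|T|+|\nabla T|\le Cr^{-2}s^{-2}[u]_r(x)[\phi]_s(x)$, so this sum is admissible by (A.2). ∎

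### 4.2 Upper Bounds for the Heat Kernel

The next lemma uses the arguments of Nash [16] and the exponential weights of Davies [7].

**Lemma 4.2.** *For $x,z\in V$ and $A>0$ the following hold.*

*(a) $q_t(x,z)\le C\min(t,1)^{-d/2}$ for $t>0$.*

*(b) $\|Q_tf\|_\infty\le Ce^{-ct}\|f\|_2$ if $t\ge1$ and $\langle f,1\rangle=0$.*

*(c) $\langle q_t^x,e^{A\rho(x,\cdot)/r}\rangle\le Ce^{Ct/r^2}$ for $t\ge0$ and $r\ge h$.*

*(d) $q_t(x,z)\le Ct^{-d/2}e^{-A\rho(x,z)/r}$ for $h\le r\le1$ and $0<t\le r^2$.*

*Proof.* By (3.2),
$$\mathrm{TV}(\bar f|\bar f|)\le\langle|f|,Df\rangle\le C\|f\|_2E(f)^{1/2}.$$
Apply the first inequality of (2.3) to $\bar f|\bar f|$, and use Hölder's inequality in the form $\|f\|_2^{d+1}\le\|f\|_1\|f\|_{2d/(d-1)}^d$. The result is
$$\|f\|_2^{2+4/d}\le C\big(E(f)+\|f\|_2^2\big)\|f\|_1^{4/d}.$$
Thus $y(t)=e^{-2t}\|q_t^x\|_2^2$ satisfies $y'\le-cy^{1+2/d}$, and so $y\le Ct^{-d/2}$. Since $q_{2t}(x,z)=\langle q_t^x,q_t^z\rangle$ and $\max q_t$ is nonincreasing, (a) follows.

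If $\bar f$ has median zero, the second inequality of (2.3) similarly gives $\|f\|_2^2\le CE(f)$. So $L$ has a spectral gap of at least $c$. Together with (a), this gives (b).

Statement (c) is trivial for $r>1$. For $r\le1$, fix a smooth embedding $\iota$ of $M$ in a Euclidean space with $|\iota y-\iota y'|\ge\rho(y,y')$. Let
$$\omega(y)=\exp\Big(A\sqrt{1+|\iota y-\iota x|^2/r^2}\Big).$$
Then $[\omega]_r\le C\omega$, so $|L\omega|\le Cr^{-2}\omega$ by (4.2). Gronwall's inequality gives $Q_t\omega(x)\le e^{Ct/r^2}\omega(x)$, which implies (c).

For (d), write $q_t(x,z)=\langle q_{t/2}^x,q_{t/2}^z\rangle$. Every vertex is at distance at least $\rho(x,z)/2$ from $x$ or from $z$. Apply (c), with $2A$, to the corresponding factor, and apply (a) to the other. ∎

### 4.3 Convergence of the Heat Kernel

For $0<\varepsilon\le1$, let $\eta(\varepsilon)=\varepsilon^2\log(e/\varepsilon)$.

**Theorem 4.3.** *For each $A>0$ there is $C=C(M,A)$ such that, for every finite $V\subset M$ with fill distance $h\le h_0$,*
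$$|q_t(x,z)-p_t(x,z)|\le C\,\eta\big(h/\sqrt t\big)\,t^{-d/2}e^{-A\rho(x,z)/\sqrt t},\qquad x,z\in V,\quad h^2\le t\le1.$$

Write $\zeta_t=q_t-p_t$ on $V\times V$. For $0\le\alpha\le1$, consider the statement
$$|\zeta_t|\le C\big(h/\sqrt t\big)^\alpha\,\Theta_t^A\quad\text{for all }A>0\text{ and }h^2\le t\le1. \tag{$S_\alpha$}$$
By (2.1) and Lemma 4.2(d), $(S_0)$ holds. The next two lemmas allow us to raise $\alpha$.

**Lemma 4.4.** *Assume $(S_\alpha)$. For $x\in V$, $A>0$ and $h^2\le s\le1/2$,*
$$\int_s^{2s}\big\langle e^{A\rho(x,\cdot)/\sqrt s},D\zeta_\theta^x\big\rangle\,d\theta\le C\sqrt s\,\big(h/\sqrt s\big)^\alpha.$$

*Proof.* The function $\zeta=\zeta_\theta^x$ satisfies $\partial_\theta\zeta+L\zeta=-\tau p_\theta^x$. Put $\omega=e^{(A+1)\rho(x,\cdot)/\sqrt s}$ and $g=\omega\zeta$. For neighbors $z,z'$,
$$|\omega(z)-\omega(z')|\le Cs^{-1/2}\rho(z,z')\min\big(\omega(z),\omega(z')\big).$$
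Hence (3.3) gives
$$D(\omega^{\pm1}g)\le C\omega^{\pm1}\big(Dg+s^{-1/2}|g|\big) \tag{4.7}$$
and
$$\langle L\zeta,\omega g\rangle=E(g)-\sum_{\{z,z'\}}w(z,z')\zeta(z)\zeta(z')\big(\omega(z)-\omega(z')\big)^2\ge E(g)-\frac Cs\|g\|_2^2.$$
By (4.3) with $r=\sqrt s$, together with (2.1), (4.7) and (3.2),
$$|\langle\tau p_\theta^x,\omega g\rangle|\le Chs^{-1-d/4}\big(E(g)^{1/2}+s^{-1/2}\|g\|_2\big).$$
Testing the equation for $\zeta$ with $\omega g$ therefore yields
$$\partial_\theta\|g\|_2^2+E(g)\le Cs^{-1}\|g\|_2^2+Ch^2s^{-2-d/2}.$$
By $(S_\alpha)$, $\|g\|_2^2\le C(h^2/s)^\alpha s^{-d/2}$ on $[s,2s]$. Integrating shows that $\int_s^{2s}E(g)\,d\theta$ obeys the same bound. Finally, by (4.7) and (3.2), the integrand in the lemma is at most $Cs^{d/4}(E(g)^{1/2}+s^{-1/2}\|g\|_2)$. The Cauchy–Schwarz inequality in $\theta$ finishes the proof. ∎

**Lemma 4.5.** *Assume $(S_\alpha)$. Let $x\in V$, $h\le r\le1$ and $0\le t\le r^2$. Let $(u_\theta)_{0\le\theta\le t}$ be a continuous family in $C^4(M)$ with $[u_\theta]_r\le e^{A\rho(x,\cdot)/r}$. Then*
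$$\Big|\int_0^tQ_\theta\tau u_\theta(x)\,d\theta\Big|\le\begin{cases}C(h/r)^{1+\alpha},&\alpha<1,\\ C\eta(h/r),&\alpha=1.\end{cases}$$
*If $u_\theta=P_{t-\theta}u$ with $u$ smooth, the integral equals $P_tu(x)-Q_tu(x)$.*

*Proof.* The last assertion follows by differentiating $Q_\theta P_{t-\theta}u$ in $\theta$.

The integrand is $\langle\tau u_\theta,q_\theta^x\rangle$. By (4.2) and Lemma 4.2(c), the times $\theta\le2h^2$ contribute at most $C(h/r)^2$. Cover the other times by intervals $[s,2s]$ with $s=2^{-j}t\ge h^2$ and $j\ge1$. On these intervals write $q_\theta^x=p_\theta^x+\zeta_\theta^x$.

By (4.4) and (2.1), $|\langle\tau u_\theta,p_\theta^x\rangle|\le Ch^2r^{-2}\theta^{-1}$. By (4.3), Lemma 4.4 and $(S_\alpha)$,
$$\int_s^{2s}|\langle\tau u_\theta,\zeta_\theta^x\rangle|\,d\theta\le Chr^{-2}\sqrt s\,\big(h/\sqrt s\big)^\alpha.$$
So each interval contributes at most $C(h/r)^2(\sqrt s/h)^{1-\alpha}$. Summing over $j$ gives the result. ∎

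*Proof of Theorem 4.3.* Write $\varepsilon=h/\sqrt t$. For $t\le4h^2$, the theorem and every $(S_\alpha)$ already follow from $(S_0)$.

*Step 1: a positive exponent.* Let $4h^2\le t\le1$ and $x,z\in V$. By (2.1) and Lemma 4.4 with $\alpha=0$, there is $\theta\in[t/4,t/2]$ for which $f=q_\theta^z$ satisfies $\|Df\|_1\le Ct^{-1/2}$. Also $\|f\|_1=1$ and $\|f\|_\infty\le Ct^{-d/2}$.

Put $t'=t-\theta$, $\delta=\varepsilon^{1/5}$ and $u=P_{\delta^2t}\bar f$. By (2.2) and (3.2), $\|u-\bar f\|_{L^1}\le C\delta$. Since $\delta\sqrt t\ge h$, the gradient bound in (2.1) gives $\|\bar u-u\|_{L^1}\le C\varepsilon/\delta\le C\delta$. Consequently $\|u-f\|_1\le C\delta$ on the graph as well.

By (2.2), $[P_su]_{\sqrt t}\le C\delta^{-4}t^{-d/2}$ for $0\le s\le t$. Lemma 4.5 with $\alpha=0$ then gives
$$|Q_{t'}u(x)-P_{t'}u(x)|\le C\varepsilon\delta^{-4}t^{-d/2}=C\delta t^{-d/2}.$$
Let $\approx$ denote equality up to $C\delta t^{-d/2}$. Since $q_{t'}$ and $p_{t'}$ are at most $Ct^{-d/2}$,
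$$q_t(x,z)=Q_{t'}f(x)\approx Q_{t'}u(x)\approx P_{t'}u(x)\approx P_{t'}\bar f(x)\approx\langle p_{t'}^x,f\rangle=Q_\theta p_{t'}^x(z)\approx p_t(x,z).$$
The fourth approximation uses $|\nabla p_{t'}^x|\le Ct^{-(d+1)/2}$. The fifth is Lemma 4.5 again. Thus $|\zeta_t|\le C\varepsilon^{1/5}t^{-d/2}$. Taking the geometric mean of this bound and $(S_0)$, with exponents $5/8$ and $3/8$, proves $(S_{1/8})$.

*Step 2: doubling the exponent.* Assume $(S_\alpha)$ and let $h^2\le t\le1/2$. Put $R(x,z)=Q_tp_t^z(x)-p_{2t}(x,z)$. Expanding $\langle\zeta_t^x,\zeta_t^z\rangle$ shows that
$$\zeta_{2t}(x,z)=\langle\zeta_t^x,\zeta_t^z\rangle+R(x,z)+R(z,x)-\big(\langle p_t^x,p_t^z\rangle-p_{2t}(x,z)\big).$$
We estimate each term using $\Theta_t^A(z,\cdot)\le\Theta_t^A(x,z)e^{A\rho(x,\cdot)/\sqrt t}$. In units of $C\Theta_t^A(x,z)$, the first term is at most $\varepsilon^{2\alpha}$ by $(S_\alpha)$. The last is at most $\varepsilon^2$, by (4.1) applied to $p_t^xp_t^z$. By Lemma 4.5 with $r=\sqrt t$, the two middle terms are at most $\varepsilon^{1+\alpha}$ if $\alpha<1$, and at most $\eta(\varepsilon)$ if $\alpha=1$.

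Hence $(S_\alpha)$ implies $(S_{2\alpha})$ for $\alpha\le1/2$, and $(S_1)$ implies the theorem. Starting from $\alpha=1/8$, four applications complete the proof. ∎

In particular $(S_1)$ holds, so Lemma 4.5 is now available with $\alpha=1$.

**Corollary 4.6.** *(a) Let $u\in C^4(M)$, and let $\beta$ be the $\mu_x$-weighted mean of $\Delta u$ over $V$. Let $u_V$ solve $Lu_V=\Delta u-\beta$ with $\langle u_V-u,1\rangle=0$. Then $\|u-u_V\|_\infty\le C\eta(h)\|u\|_{C^4}$.*

*(b) For each $j$ there are $h_j,C_j>0$, depending only on $M$ and $j$, such that the $j$th eigenvalues of $L$ and $\Delta$ differ by at most $C_jh^2$ when $h\le h_j$.*

*Proof.* (a) The error $f=u-u_V$ satisfies $f-Q_1f=\int_0^1Q_\theta\tau u\,d\theta+\beta$. Lemma 4.5 bounds the integral by $C\eta(h)\|u\|_{C^4}$. The left side has mean zero, so $\beta$ obeys the same bound. Now apply Lemma 4.2(b) to $f=\sum_{i\ge0}Q_i(f-Q_1f)$.

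(b) Call the eigenvalues $\lambda'$ and $\lambda$, and let constants depend on $j$. Extend $q_1$ to be constant on products of cells. By Theorem 4.3, the resulting operator on $L^2(M)$ is within $Ch$ of $P_1$. Hence $|\lambda'-\lambda|\le Ch$. Moreover, for a normalized $\lambda'$-eigenvector $f$, there is a $\lambda$-eigenfunction $u$ such that $g=u-f$ has $\|g\|_2\le Ch$.

Testing $Lg=\tau u+\lambda u-\lambda'f$ with $g$ and using (4.3) gives $E(g)\le Ch^2$. Then (4.3) and (4.4) give
$$(\lambda'-\lambda)\langle u,f\rangle=\langle\tau u,u\rangle-\langle\tau u,g\rangle=O(h^2).$$
Since $\langle u,f\rangle=1+O(h)$, the claim follows. ∎

## 5 Properties of the Interpolants

Let $m>d/2$ be an integer. Let $K\subset V$ have fill distance $H=\max_y\rho(y,K)$, so that $h\le H\le1$. For $\gamma\ge1$, we call $K$ *$\gamma$-uniform* if distinct points of $K$ are at least $H/\gamma$ apart. We assume this throughout the section. A packing argument then gives, for each fixed $c>0$,
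$$\sum_{k\in K}e^{-c\rho(y,k)/H}\le C,\qquad y\in M. \tag{5.1}$$

### 5.1 Infinity Norm of the Interpolation Operator

We first rewrite the spline equations with bounded operators. Let $G=(I+H^2L)^{-1}$ and $S=G^{m/2}$. For $\beta>0$,
$$G^\beta=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}Q_{H^2t}\,dt, \tag{5.2}$$
so $G$ and $S$ are contractions on every $\ell_p$.

By Lemma 4.2(c) with $r=H/c_0$, we can fix a small $c_0>0$ such that $\langle q_{H^2t}^x,e^{2c_0\rho(x,\cdot)/H}\rangle\le Ce^{t/2}$. With Lemma 4.2(a), this gives
$$\|e^{c_0\rho(x,\cdot)/H}q_{H^2t}^x\|_2\le CH^{-d/2}\min(t,1)^{-d/4}e^{t/4}.$$
Insert these bounds in (5.2). Since $m>d/2$, the kernels of $G^j$ for $1\le j\le m$, and of $S$, satisfy
$$\|e^{c_0\rho(x,\cdot)/H}G^j(x,\cdot)\|_1\le C,\qquad\|e^{c_0\rho(x,\cdot)/H}S(x,\cdot)\|_2\le CH^{-d/2}. \tag{5.3}$$
In particular,
$$|Sg(x)|\le CH^{-d/2}\|e^{-c_0\rho(x,\cdot)/H}g\|_2. \tag{5.4}$$

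Give $\mathbb R^K$ the norm $|a|^2=H^d\sum_ka_k^2$, and put $\Phi g=(Sg)|_K$. By (5.1) and (5.4), $|\Phi g|\le C\|g\|_2$. The adjoint is $\Phi^*a=S\nu_a$, where $\nu_a=H^d\sum_ka_k\delta_k$ and $\delta_k$ is the unit point mass at $k$. Define
$$\mathcal A(g,a)=\big((I-G)^mg-\Phi^*a,\ \Phi g\big).$$
If $u=Sg$, then $H^{2m}\langle L^mu,u\rangle=\langle(I-G)^mg,g\rangle$. By Lagrange multipliers, $s_Vf=Sg$, where $\mathcal A(g,a)=(0,f)$. The multiplier $a$ satisfies $(H^2L)^ms_Vf=\nu_a$.

Everything in this subsection also applies with $(M,\mu,\Delta,P_t,s_M)$ in place of $(V,\mu_x,L,Q_t,s_V)$, reading $h=0$ and $\zeta_t=0$. Indeed, the only inputs are (4.2), Lemma 4.2 and $(S_1)$. On $M$ the first and third are trivial, and the second has the same proof.

**Lemma 5.1.** *The operator $\mathcal A$ is invertible. There is $\kappa=\kappa(M,m,\gamma)>0$ such that, if $\mathcal A(g,a)=(F,f)$, then for every $x\in V$ and $\omega=e^{-\kappa\rho(x,\cdot)/H}$,*
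$$H^{d/2}|Sg(x)|+|\omega a|\le C\big(\|\omega F\|_2+|\omega f|\big). \tag{5.5}$$
*Consequently*
$$\|Sg\|_\infty+\|a\|_\infty\le C\big(\|F\|_\infty+\|f\|_\infty\big). \tag{5.6}$$

*Proof.* By Brezzi's theorem [2], $\mathcal A$ is invertible if $(I-G)^m$ is coercive on $\ker\Phi$ and $\Phi$ has a bounded right inverse. The norm of $\mathcal A^{-1}$ then depends only on these two bounds and on the norms of the blocks.

*Coercivity.* Let $\pi$ send each vertex to a nearest point of $K$. We claim that for some $t\le CH^2$,
$$\|Q_tu-(Q_tu)\circ\pi\|_2\le\tfrac12\|u\|_2\quad\text{for all }u. \tag{5.7}$$
For $H^2\le t\le1$, $(S_1)$ and (2.1) give
$$|q_t(x,z)-q_t(\pi x,z)|\le C\big(H/\sqrt t\big)\Theta_t^1(x,z).$$
By Schur's test there is a constant $c_1\in(0,1]$ such that (5.7) holds with $t=(H/c_1)^2$, provided $H\le c_1$. If $H>c_1$, take $t$ to be a large constant and use Lemma 4.2(b).

Now let $\Phi g=0$ and $u=Sg$, so that $(Q_tu)|_K=\Phi(Q_t-I)g$. The cells of the vertices in $\pi^{-1}(k)$ lie within $2H$ of $k$. Hence $\|(Q_tu)\circ\pi\|_2\le C\|(I-Q_t)g\|_2$. With (5.7) and $\|u-Q_tu\|_2\le\|(I-Q_t)g\|_2$, this gives $\|u\|_2\le C\|(I-Q_t)g\|_2$. Since $t\le CH^2$, the spectral theorem yields
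$$\|g\|_2\le\|u\|_2+\|(I-S)g\|_2\le C\|(I-G)g\|_2.$$
Since $0\le I-G\le I$, Hölder's inequality gives
$$\|(I-G)g\|_2^2\le\langle(I-G)^mg,g\rangle^{1/m}\|g\|_2^{2-2/m}.$$
Therefore $\|g\|_2^2\le C\langle(I-G)^mg,g\rangle$.

*Right inverse.* Choose smooth functions $0\le\beta_k\le1$ with $\beta_k(k)=1$, supported in the disjoint open balls $B(k,H/2\gamma)$, with $|\nabla^j\beta_k|\le CH^{-j}$ for $j\le4$. For $a\in\mathbb R^K$, let $u_a=\sum_ka_k\beta_k$. Then $u_a|_K=a$ and $\|u_a\|_2\le C|a|$. By (4.2), $\|Lu_a\|_\infty\le CH^{-2}\|a\|_\infty$.

For $0<\theta\le1$, define a matrix $N$ by $Na=(Q_{\theta H^2}u_a-u_a)|_K$. By the last bound, its absolute row sums are at most $C\theta$. By Lemma 4.2(c), $|N_{kk'}|\le Ce^{-\rho(k,k')/H}$, so its absolute column sums are at most $C$. Schur's test gives $\|N\|\le C\sqrt\theta$. Fix $\theta$ so that this is at most $1/2$. Then $g=S^{-1}Q_{\theta H^2}u_a$ satisfies $\|g\|_2\le C|a|$ and $\Phi g=(I+N)a$. Composing with $(I+N)^{-1}$ gives the right inverse.

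*Weights.* We use the conjugation argument of Combes and Thomas [6]; see [8] for related decay estimates in spline theory. Conjugating $\mathcal A$ by $\omega$ multiplies the kernels of $G^j$, $\Phi$ and $\Phi^*$ by $\omega(z)/\omega(z')$. For $\kappa\le c_0/4$,
$$\big|\omega(z)/\omega(z')-1\big|\le C\kappa\,e^{c_0\rho(z,z')/2H}.$$
By (5.3), each block changes by at most $C\kappa$ in norm. For $G^j$ this is Schur's test. For $\Phi$ it is the argument that bounded $\Phi$, with $c_0/2$ in place of $c_0$. For $\Phi^*$ it follows by taking adjoints.

For a small fixed $\kappa$, the conjugated operator therefore has a bounded inverse. That is,
$$\|\omega g\|_2+|\omega a|\le C\big(\|\omega F\|_2+|\omega f|\big).$$
With (5.4), this proves (5.5). Finally, $\|\omega\|_2+|\omega|\le CH^{d/2}$. This gives (5.6), where we take $x=k$ to bound $a_k$. ∎

**Theorem 5.2.** *Let $m>d/2$ be an integer, let $V$ have fill distance $h\le h_0$, and let $K\subset V$ be $\gamma$-uniform with fill distance $H$. Let $\chi_k=s_V\mathbf 1_{\{k\}}$ be the Lagrange function of $k\in K$. Then*
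$$|\chi_k(x)|\le Ce^{-\kappa\rho(x,k)/H}\quad(x\in V),\qquad\|s_Vf\|_\infty\le C\|f\|_\infty,$$
*where $C$ and $\kappa>0$ depend only on $M$, $m$ and $\gamma$.*

*Proof.* Take $F=0$ in (5.5) and (5.6). ∎

### 5.2 Convergence to the Polyharmonic Spline

Define
$$\eta_m(\varepsilon)=\begin{cases}\varepsilon^2\log(e/\varepsilon),&2m\ge d+3,\\ \varepsilon^2\log^2(e/\varepsilon),&2m=d+2,\\ \varepsilon,&2m=d+1.\end{cases}$$

**Theorem 5.3.** *Under the hypotheses of Theorem 5.2, for all $f:K\to\mathbb R$,*
$$\max_{x\in V}|s_Vf(x)-s_Mf(x)|\le C\,\eta_m(h/H)\,\|f\|_\infty,\qquad C=C(M,m,\gamma).$$

*Proof.* We build an approximate solution of the graph equations from $u=s_Mf$, and then apply (5.6). Assume $\|f\|_\infty\le1$. Put $\varepsilon=h/H$, $\hat Q_t=Q_{H^2t}$, $\hat P_t=P_{H^2t}$ and $G_M=(I+H^2\Delta)^{-1}$.

By Lemma 5.1 on $M$, we have $(H^2\Delta)^mu=\nu_a$ with $\|u\|_{L^\infty}+\|a\|_\infty\le C$. We write $\nu=\nu_a$ for this sum of point masses on both $M$ and $V$.

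*Comparison of the semigroups.* Suppose $\phi=\hat P_{1/2}\phi_0$ with $\|\phi_0\|_{L^\infty}\le C$. By (2.2), $[\hat P_t\phi]_H\le C$ for all $t\ge0$. Apply Lemma 4.5 with $r=H$ on successive time intervals, and use that $\hat Q_t$ is a contraction on $\ell_\infty$. We obtain
$$\|\hat Q_t\phi-\hat P_t\phi\|_\infty\le C(1+t)\eta(\varepsilon),\qquad t\ge0. \tag{5.8}$$
Next,
$$\|\hat Q_t\nu-\hat P_t\nu\|_\infty\le C\begin{cases}t^{-d/2},&0<t\le\varepsilon^2,\\ t^{-d/2}\eta(\varepsilon/\sqrt t),&\varepsilon^2\le t\le1,\\ t\,\eta(\varepsilon),&t\ge1.\end{cases}$$
The first case follows from Lemma 4.2(d) with $r=H$, (2.1) and (5.1). The second follows from Theorem 4.3 and (5.1). The third follows from the case $t=1$ and (5.8) with $\phi=\hat P_1\nu$. Integrating gives
$$\int_0^\infty t^{m+j-1}e^{-t}\,\|\hat Q_t\nu-\hat P_t\nu\|_\infty\,dt\le C\eta_m(\varepsilon),\qquad0\le j\le m. \tag{5.9}$$

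*The approximate solution.* Taylor's formula for $t\mapsto\hat P_tu$ at $t=1$ reads
$$u=\phi+\int_0^1\frac{t^{m-1}}{(m-1)!}\hat P_t\nu\,dt,\qquad\phi=\sum_{j<m}\frac{(H^2\Delta)^j}{j!}\hat P_1u.$$
By (2.2), this $\phi$ has the form required in (5.8). On $V$, define
$$\tilde u=\phi+\int_0^1\frac{t^{m-1}}{(m-1)!}\hat Q_t\nu\,dt.$$
For $0\le j\le m$, formula (5.2) gives
$$G^j\tilde u-G_M^ju=(G^j\phi-G_M^j\phi)+\int_0^\infty\psi_j(t)\,(\hat Q_t\nu-\hat P_t\nu)\,dt.$$
Here $\psi_0=t^{m-1}\mathbf 1_{[0,1]}/(m-1)!$, and for $j\ge1$, $\psi_j$ is its convolution with $t^{j-1}e^{-t}/(j-1)!$. Since $\mathbf 1_{[0,1]}\le e^{1-t}$, we have $0\le\psi_j\le Ct^{m+j-1}e^{-t}$. Thus (5.2), (5.8) and (5.9) give
$$\|G^j\tilde u-G_M^ju\|_\infty+\|G^m\nu-G_M^m\nu\|_\infty\le C\eta_m(\varepsilon),\qquad0\le j\le m.$$
On $M$ we have $(I-G_M)^mu=G_M^m\nu$. Hence the residual $R=(I-G)^m\tilde u-G^m\nu$ satisfies $\|R\|_\infty\le C\eta_m(\varepsilon)$.

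*Correction.* Choose polynomials $B_1,B_2$ with $(1-z)^mB_1(z)+z^mB_2(z)=1$. Put $u^*=\tilde u-B_1(G)R$. Then $\|u^*-u\|_\infty\le C\eta_m(\varepsilon)$, and
$$(I-G)^mu^*-G^m\nu=G^mB_2(G)R.$$
Applying $S^{-1}$, we find
$$\mathcal A(S^{-1}u^*,a)=\big(SB_2(G)R,\ u^*|_K\big).$$
The right side is within $C\eta_m(\varepsilon)$ of $(0,f)$ in the maximum norm. By (5.6), $\|u^*-s_Vf\|_\infty\le C\eta_m(\varepsilon)$, and the theorem follows. ∎

**Corollary 5.4.** *Under the same hypotheses, if $\varphi\in C^{2m}(M)$ and $f=\varphi|_K$, then*
$$\|s_Vf-\varphi\|_\infty\le C\big(H^{2m}\|\Delta^m\varphi\|_{L^\infty}+\eta_m(h/H)\|\varphi\|_{L^\infty}\big).$$

*Proof.* On $M$ we have $\mathcal A(S^{-1}\varphi,0)=(S(H^2\Delta)^m\varphi,f)$. So (5.6) bounds $\varphi-s_Mf$ by the first term. Theorem 5.3 supplies the second. ∎

**Example 5.5.** The power $h^2$ in Theorem 5.3 cannot be raised in general. Let $M=\mathbb R/2\mathbb Z$, and let $V$ be the grid through $0$ with spacing $\delta=1/N$, where $N\ge3$. Take $m=2$, $K=\{0,1\}$, $f(0)=1$ and $f(1)=-1$.

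Both splines are even about $0$ and $1$. On $[0,1]$, with $y=x-\frac12$, both have the form $-2y+\beta(y^3-y/4)$. For $s_Mf$ the derivative vanishes at $y=\pm\frac12$, so $\beta=4$. For $s_Vf$ the centered difference vanishes there, so $\beta=4/(1+2\delta^2)$. The error is therefore comparable to $\delta^2=4h^2$.

### 5.3 Discussion

Unlabeled vertices cost no function evaluations. By Theorem 5.2 they can be added anywhere without loss of stability. By Corollary 5.4, once they are dense enough, the error for a smooth target has order $2m$ in the spacing of the data.

The results have limits. They concern smooth closed manifolds, and the spline theorems require quasi-uniform data sites. They use Voronoi masses, so Theorem 5.2 is an analogue of the bound anticipated in [11] and does not address unit masses. The weights require knowledge of $M$ and of the Voronoi diagram, which is costly in high dimension. We do not know whether the logarithms are necessary.

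## A Formulas on Voronoi Cells

Let $v=v_x$ on $\Omega_x$, and let $\ell,n,b$ be as in Section 3. Taking absolute values inside either integral below gives only a bound of order $h$. The lemma gains one more power of $h$ for every vertex set.

**Lemma A.1.** *For every $C^1$ vector field $Y$ and every $C^1$ covariant 3-tensor $T$ on $M$,*
$$\Big|\int_MY\cdot v\,d\mu\Big|\le Ch^2\int_M|\nabla Y|\,d\mu, \tag{A.1}$$
$$\Big|\sum_{\{x,x'\}}\int_{F_{xx'}}\ell\,T(n,n,b)\,d\sigma\Big|\le Ch^2\int_M\big(|T|+|\nabla T|\big)\,d\mu. \tag{A.2}$$

*Proof.* The function $\psi=\frac12\rho(\cdot,V)^2$ is Lipschitz on all of $M$. It satisfies $0\le\psi\le h^2/2$ and $\nabla\psi=-v$ almost everywhere. Hence $\int Y\cdot v\,d\mu=\int\psi\operatorname{div}Y\,d\mu$, which proves (A.1).

For (A.2), define a vector field $Z_x$ near $\Omega_x$ by
$$Z_x\cdot a=T(a,v_x,v_x)+T(v_x,a,v_x)-T(v_x,v_x,a).$$
On $F_{xx'}$ we have $v_x=b-\ell n/2$ and $v_{x'}=b+\ell n/2$. Therefore
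$$v_{x'}\otimes v_{x'}-v_x\otimes v_x=\ell\,(n\otimes b+b\otimes n).$$
Of the six resulting terms in the jump of $Z$, four cancel, leaving
$$(Z_{x'}-Z_x)\cdot n=2\ell\,T(n,n,b).$$
By the divergence theorem on each cell, the sum in (A.2) equals $-\frac12\sum_x\int_{\Omega_x}\operatorname{div}Z_x\,d\mu$.

Define $Y$ by $Y\cdot a=\sum_iT(e_i,e_i,a)$, where $(e_i)$ is an orthonormal frame. Since $\nabla_{e_i}v_x=-e_i+O(h^2)$, the same cancellation gives
$$\operatorname{div}Z_x=-2\,Y\cdot v_x+O\big(h^2|\nabla T|+h^3|T|\big)\quad\text{on }\Omega_x.$$
So the sum in (A.2) equals $\int_MY\cdot v\,d\mu$, up to an error of the required size. An application of (A.1) completes the proof. ∎
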